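\documentclass[12pt]{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Kl}{Kl}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\wh}{\widehat}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{frontmatter}
\title{The shapes of Legendre orbitopes and a recursive construction of Legendre pairs}
\author{Claude}
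\date{Autonomous unpublished manuscript}

\begin{abstract}
A Legendre orbitope is the convex hull of the cyclic shifts of one vector of a Legendre pair. Kilpatrick and Bulutoglu studied its dimension. We ask which shapes it can have. The classical infinite families of Legendre pairs give a bounded number of shapes at each length. We give a construction that lifts any Legendre pair of length $q-1$, where $q=2^k\geq4$, to one of length $q^r-1$ for every odd $r\geq 3$, and that can be iterated. It yields $\ell^{1-o(1)}$ pairwise non-congruent Legendre orbitopes of dimension $\ell-1$ for $\ell=8^k-1$, and $\ell^{5/3-o(1)}$ when $k$ is a power of $2$. It also yields Legendre pairs whose power spectral density is asymptotically uniformly distributed over its admissible range. Finally, if $2$ has odd multiplicative order modulo $d$, then every pair of real zero-sum vectors of length $d$ that satisfies the power spectral density identity is a limit of normalized compressions of Legendre pairs.
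\end{abstract}
\end{frontmatter}

\section{Introduction}

One way to obtain a Hadamard matrix of order $2\ell+2$ is to find two vectors of odd length $\ell$ with complementary autocorrelations. For $\xx\in\R^{\Z_\ell}$, let
\[
P_\xx(j)=\sum_{i\in\Z_\ell}\xx(i)\xx(i-j),\qquad
\mu_j(\xx)=\sum_{i\in\Z_\ell}\xx(i)\zeta_\ell^{ij},
\]
where $\zeta_\ell=\exp(2\pi\sqrt{-1}/\ell)$. Vectors $\uu,\vv\in\{-1,1\}^{\Z_\ell}$ form a \emph{Legendre pair} (LP) if $P_\uu(j)+P_\vv(j)=-2$ for all $j\neq0$. Their entry sums are then $\pm1$, and we always take both sums to be $-1$. With this convention the defining condition is equivalent to
\begin{equation}\label{eqn:PSD}
|\mu_j(\uu)|^2+|\mu_j(\vv)|^2=2(\ell+1)\qquad\text{for all } j\neq0,
\end{equation}
see Fletcher \emph{et al.}~\cite{FGS}. The numbers $|\mu_j(\uu)|^2$ form the \emph{power spectral density} (PSD) of $\uu$. We call $\uu$ \emph{perfect} if $(\uu,\uu)$ is an LP.

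Let $\OO(\xx)=\Conv(\Z_\ell\,\xx)$ be the convex hull of the cyclic shifts of $\xx$. If $\uu$ belongs to an LP, we call $\OO(\uu)$ a \emph{Legendre orbitope}. Kilpatrick and Bulutoglu~\cite{KB} studied the dimension of $\OO(\uu)$ in order to learn whether linear equations can be added to the LP problem. They showed that $\OO(\uu)$ is an $(\ell-1)$-dimensional simplex when, for instance, $\ell$ is a prime power or a product of two primes. In this paper we ask the corresponding metric question:
\begin{quote}
\emph{Which shapes, that is, which congruence classes, can a Legendre orbitope have?}
\end{quote}
The PSD values at $j\neq0$ are the principal second moments of the vertices of $\OO(\uu)$ about their barycenter. The dimension records only how many of them are non-zero. By equation~(\ref{eqn:PSD}) they lie in $[0,2\ell+2]$, and we want to know how much of this freedom LPs use.

The classical infinite families, surveyed in~\cite{ABH} and recalled in the recent paper~\cite{KLW}, use little of it. Perfect vectors, which account for the lengths $2^m-1$ and $p(p+2)$, all give the same regular simplex. The cyclotomic pairs of prime length and the pairs of Szekeres~\cite{Sz}, for which $2\ell+1$ is a prime power, add a bounded number of shapes at each length. Computer searches give many more shapes, but at finitely many lengths. We know of no earlier proof that the number of shapes is unbounded. Our first two results are the following.

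\begin{theorem}\label{thm:count}
Let $N(\ell)$ be the number of congruence classes of $(\ell-1)$-dimensional orbitopes of LPs of length $\ell$, and let $\ell=8^k-1$. Then $N(\ell)\geq\ell^{1-o(1)}$ as $k\to\infty$. If $k\to\infty$ through powers of $2$, then $N(\ell)\geq\ell^{5/3-o(1)}$.
\end{theorem}

\begin{theorem}\label{thm:uniform}
There are LPs $(\uu_n,\vv_n)$ of lengths $\ell_n=2^{3^n}-1$ such that, whenever $0\leq a<b\leq1$,
\[
\lim_{n\to\infty}\frac1{\ell_n}\left|\left\{j\in\Z_{\ell_n}:\ a\leq\frac{|\mu_j(\uu_n)|^2}{2\ell_n+2}\leq b\right\}\right|=b-a.
\]
\end{theorem}

For a divisor $d$ of $\ell$, the \emph{compression} of $\uu$ to length $d$ is given by $\uu^d(i)=\sum_{j\equiv i\ (\mathrm{mod}\ d)}\uu(j)$. Compressions are a standard first stage in searches for LPs~\cite{DK,KKB}. Geometrically, $\sqrt{d/\ell}\,\OO(\uu^d)$ is congruent to the orthogonal projection of $\OO(\uu)$ onto the space of $d$-periodic vectors. For odd $d\geq3$, let $\mathcal L_d$ be the set of all limits of
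\[
(\uu^d,\vv^d)/\sqrt{\ell+1}
\]
along sequences of LPs whose lengths $\ell$ are divisible by $d$ and tend to infinity. Since $\mu_j(\uu^d)=\mu_{j\ell/d}(\uu)$, the set $\mathcal L_d$ is contained in
\[
\mathcal S_d=\left\{(\xx,\yy)\in\R^{\Z_d}\times\R^{\Z_d}:\
\begin{array}{l}\mu_0(\xx)=\mu_0(\yy)=0,\\ |\mu_j(\xx)|^2+|\mu_j(\yy)|^2=2\text{ for } j\neq0\end{array}\right\},
\]
which is a product of $(d-1)/2$ three-dimensional spheres.

\begin{theorem}\label{thm:dense}
Let $d\geq3$ be an odd integer such that $2$ has odd multiplicative order modulo $d$. Then $\mathcal L_d=\mathcal S_d$.
\end{theorem}

The hypothesis holds for $d=7,23,31,47,49,\ldots$, and it is preserved under products. If only the shapes of the projections matter, then Szekeres pairs cover the remaining primes.

\begin{corollary}\label{cor:shadow}
Let $d$ be an odd prime or be as in Theorem~\ref{thm:dense}. Up to congruence, the polytopes $\OO(\xx)$ with $(\xx,\yy)\in\mathcal L_d$ for some $\yy$ are exactly the polytopes $\OO(\xx)$ with $\xx\in\R^{\Z_d}$ and $|\mu_j(\xx)|^2\leq2$ for all $j\neq0$.
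\end{corollary}

The three theorems come from one construction, Theorem~\ref{thm:lift}, which we have not found in the literature. It gives new LPs, but no new lengths. Its ingredients are known. The vector $(\uu+\vv)/2$ is lifted through a trace map as in Gordon, Mills and Welch~\cite{GMW}. The vector $(\uu-\vv)/2$ is lifted with signs that come from a quadric. Such signs appear in the ternary sequences of H{\o}holdt and Justesen~\cite{HJ} and in the work of Arasu \emph{et al.}~\cite{ADJP,ADLM} on the Waterloo problem. The passage to half sums and half differences is the device behind Turyn's product of Golay pairs~\cite{Tu}. Theorem~\ref{thm:uniform} is an analogue of the theorem of Rodgers~\cite{Ro} on Rudin--Shapiro polynomials, and we share with that work the idea of following a walk on a compact group.

Section~\ref{sec:background} collects what we need about orbitopes and character sums. Section~\ref{sec:main} contains the construction and the proofs of the results above. Section~\ref{sec:discussion} describes the limits of the method.

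\section{Background theory}\label{sec:background}

\begin{lemma}\label{lem:shape}
Let $\xx,\xx'\in\R^{\Z_\ell}$.
\begin{itemize}
\item[(i)] The dimension of $\OO(\xx)$ is the number of $j\neq0$ with $\mu_j(\xx)\neq0$.
\item[(ii)] If $|\mu_j(\xx)|=|\mu_j(\xx')|$ for all $j\neq0$, then $\OO(\xx)$ and $\OO(\xx')$ are congruent.
\item[(iii)] The multiset $\{|\mu_j(\xx)|^2:j\neq0\}$ depends only on the congruence class of $\OO(\xx)$.
\end{itemize}
\end{lemma}
\begin{proof}
The shifts of $\xx$ lie on a sphere. Hence they are the vertices of $\OO(\xx)$, and each vertex occurs equally often among them. Let $\mathbf C$ be the circulant matrix whose rows are these shifts minus their barycenter. The matrix $\mathbf C\mathbf C^\top=\mathbf C^\top\mathbf C$ is diagonal in the Fourier basis, with eigenvalues $0$ and $|\mu_j(\xx)|^2$ for $j\neq0$. This gives (i). The Gram matrix $\mathbf C\mathbf C^\top$ determines $\OO(\xx)$ up to congruence, and an isometry replaces $\mathbf C^\top\mathbf C$ by a conjugate matrix. This gives (ii) and (iii).
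\end{proof}

After a choice of generator, a function $u$ on a cyclic group $G$ of order $\ell$ is a vector $\uu$ indexed by $\Z_\ell$. Its Fourier coordinates are the sums $\wh u(\chi)=\sum_{x\in G}u(x)\chi(x)$, where $\chi$ is a character of $G$. So we may speak of LPs and perfect functions on $G$. The shift $u_\xi(x)=u(x/\xi)$ satisfies $\wh{u_\xi}(\chi)=\chi(\xi)\wh u(\chi)$. For $t\in\Z_\ell^\times$, let $\sigma_t$ be the automorphism of $\Q(\zeta_\ell)$ with $\sigma_t(\zeta_\ell)=\zeta_\ell^t$.

Let $F$ be a finite field with canonical additive character $\psi_F$. The Gauss sum of a character $\chi$ of $F^\times$ is $g(\chi)=\sum_{x\in F^\times}\psi_F(x)\chi(x)$. We have $g(1)=-1$, and $|g(\chi)|^2=|F|$ for $\chi\neq1$. In characteristic $2$ the character $\psi_F$ takes the values $\pm1$ and satisfies $\psi_F(x^2)=\psi_F(x)$. In that case $\psi_F$ is perfect on $F^\times$, and
\[
\sigma_t(g(\chi))=g(\chi^t),\qquad g(\bar\chi)=\overline{g(\chi)},\qquad g(\chi^2)=g(\chi).
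\]

We use the following classical results, in which $\{x\}$ is the fractional part of $x$. See~\cite{BEW} for (i) and (ii), \cite{Wa} for (iii), and~\cite{De,Ka} for (iv).

\begin{theorem}\label{thm:classical}
Let $F$ be a field of order $p^m$, where $p$ is prime.
\begin{itemize}
\item[(i)] (Hasse--Davenport) If $N$ is the norm to $F$ from an extension of odd degree $n$, then $g(\chi\circ N)=g(\chi)^n$.
\item[(ii)] (Stickelberger) There are a faithful character $\omega$ of $F^\times$ and a valuation $\nu$ of $\overline\Q$ with $\nu(p)=1$ such that $\nu(g(\omega^a))=\sum_{i=0}^{m-1}\{p^ia/(p^m-1)\}$ for all $a$.
\item[(iii)] If $\kappa$ is an odd primitive Dirichlet character modulo $M$, then $B_\kappa=\sum_{t\in\Z_M^\times}\kappa(t)\{t/M\}$ is non-zero.
\item[(iv)] (Deligne) For $b\geq1$ and $y\in F^\times$, the sum $\Kl_b(y)=\sum_{x_1\cdots x_b=y}\psi_F(x_1+\dots+x_b)$ satisfies $|\Kl_b(y)|\leq b|F|^{(b-1)/2}$.
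\end{itemize}
\end{theorem}

From now on, unless stated otherwise, $q=2^k\geq4$, $F=\F_q$, $L=\F_{q^r}$ with $r\geq2$, and $\Tr\colon L\to F$ is the trace. For a character $\chi$ of $L^\times$, we write $\theta$ for its restriction to $F^\times$. The next lemma is the computation behind~\cite{GMW}.

\begin{lemma}\label{lem:GMW}
Let $f\colon F\to\R$ satisfy $f(0)=1$ and $\sum_{a\in F^\times}f(a)=-1$. Then $f\circ\Tr$ has sum $-1$ on $L^\times$, and for $\chi\neq1$,
\[
\wh{f\circ\Tr}(\chi)=\begin{cases}\wh f(\theta)\,g(\chi)/g(\theta)&\text{if }\theta\neq1,\\ g(\chi)&\text{if }\theta=1.\end{cases}
\]
In particular, if $f$ is perfect on $F^\times$, then $f\circ\Tr$ is perfect on $L^\times$.
\end{lemma}
\begin{proof}
Each fiber of $\Tr$ has $q^{r-1}$ elements, which gives the sum. For $i=0,1$, let $E_i$ be the sum of $\chi(x)$ over the non-zero $x$ of trace $i$. Then $\wh{f\circ\Tr}(\chi)=\wh f(\theta)E_1+E_0$. The case $f=\psi_F$ reads $g(\chi)=g(\theta)E_1+E_0$. If $\theta=1$, the two right-hand sides agree. If $\theta\neq1$, then $E_0=0$, because the kernel of $\Tr$ is invariant under $F^\times$.
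\end{proof}

Suppose that $r$ is odd. Then $q^r-1\equiv-2\pmod{q+1}$, so $q+1$ has an inverse $e$ modulo $q^r-1$. Define
\[
W(x)=q^{-(r+1)/2}\sum_{y\in L}\psi_L(y^{q+1}+xy)\qquad(x\in L).
\]
The following properties of $W$ are known in various forms~\cite{ADLM,ADP,HJ}. We include the short proof.

\begin{lemma}\label{lem:W}
Let $r$ be odd. Then $W(x)=\pm1$ if $\Tr x=1$, and $W(x)=0$ otherwise. For $\chi\neq1$,
\[
\wh W(\chi)=q^{-(r+1)/2}g(\chi)g(\bar\chi^{e}).
\]
\end{lemma}
\begin{proof}
Squaring the sum and writing the second variable as $y+c$ gives
\[
q^{r+1}W(x)^2=\sum_{c\in L}\psi_L(c^{q+1}+xc)\sum_{y\in L}\psi_L\big(y^q(c+c^{q^2})\big).
\]
The inner sum vanishes unless $c^{q^2}=c$. As $r$ is odd, this means $c\in F$, and then $\psi_L(c^{q+1}+xc)=\psi_F(c(1+\Tr x))$. So the right-hand side is $q^{r+1}$ if $\Tr x=1$, and $0$ otherwise. Summing first over $x$ gives
\[
q^{(r+1)/2}\,\wh W(\chi)=g(\chi)\sum_{y\in L^\times}\psi_L(y^{q+1})\bar\chi(y)=g(\chi)g(\bar\chi^e).\qedhere
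\]
\end{proof}

To count shapes we need many independent Gauss sums. We find them by the standard method of Kubota~\cite{Ku}.

\begin{lemma}\label{lem:independent}
Let $M=2^m-1$, and let $\omega$ be the character of $\F_{2^m}^\times$ in Theorem~\ref{thm:classical}(ii). There is a set $A_m\subseteq\Z_M^\times$, of size $M^{1-o(1)}$ as $m\to\infty$, with the following property. For every proper divisor $M'$ of $M$, the numbers $g(\omega^a)$ with $a\in A_m$ are multiplicatively independent modulo $\Q(\zeta_{M'})^\times$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of odd primitive Dirichlet characters $\kappa$ modulo $M$ with $\kappa(2)=1$. Consider the homomorphism
\[
\lambda\colon\Q(\zeta_M)^\times\to\C^{\mathcal K},\qquad
\lambda(x)_\kappa=\sum_{t\in\Z_M^\times}\kappa(t)\,\nu(\sigma_tx).
\]
It vanishes on each $\Q(\zeta_{M'})^\times$ because the characters are primitive. By Theorem~\ref{thm:classical}(ii) and (iii), $\lambda(g(\omega^a))_\kappa=mB_\kappa\bar\kappa(a)$ with $B_\kappa\neq0$. The matrix $(\bar\kappa(a))$ has rank $|\mathcal K|$. So there are $|\mathcal K|$ values of $a$ for which the vectors $\lambda(g(\omega^a))$ are linearly independent. Let $A_m$ consist of these values.

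It remains to estimate $|\mathcal K|$. Let $\Sigma(a)$ be the sum of $\kappa(a)$ over all primitive characters modulo $M$. Then
\[
|\mathcal K|=\frac1{2m}\sum_{i=0}^{m-1}\big(\Sigma(2^i)-\Sigma(-2^i)\big).
\]
As $M$ is odd, $\Sigma(1)\geq M\prod_{p\mid M}(1-2/p)=M^{1-o(1)}$. M\"obius inversion gives $|\Sigma(a)|\leq\sum_{f\mid(M,a-1)}\phi(f)=(M,a-1)$. This greatest common divisor does not change when $a=\pm2^i$ is replaced by its inverse $\pm2^{m-i}$. So each term other than $\Sigma(1)$ has absolute value at most $2^{m/2}+1$, and $|\mathcal K|=M^{1-o(1)}$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the construction. Let $r\geq3$ be odd and let $(u,v)$ be an LP on $F^\times$. For $x\in L^\times$ put $a=\Tr x$, and define the \emph{lift} $(U,V)$ of $(u,v)$ by
\begin{equation}\label{eqn:lift}
(U(x),V(x))=\begin{cases}
(1,1)&\text{if }a=0,\\
(u(a),v(a))&\text{if }a\neq0\text{ and }W(x/a)=1,\\
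(v(a),u(a))&\text{if }a\neq0\text{ and }W(x/a)=-1.
\end{cases}
\end{equation}
These cases are exhaustive by Lemma~\ref{lem:W}. Write
\[
s=\frac{u+v}2,\qquad t=\frac{u-v}2,\qquad S=\frac{U+V}2,\qquad T=\frac{U-V}2.
\]

\begin{theorem}\label{thm:lift}
The lift $(U,V)$ is an LP of length $q^r-1$. If $\chi\neq1$ and $\theta=1$, then $\wh U(\chi)=\wh V(\chi)=g(\chi)$. If $\theta\neq1$, then
\begin{equation}\label{eqn:ST}
\wh S(\chi)=\frac{g(\chi)}{g(\theta)}\,\wh s(\theta),\qquad \wh T(\chi)=\wh W(\chi)\,\wh t(\theta).
\end{equation}
\end{theorem}
\begin{proof}
Set $s(0)=1$. Then $S=s\circ\Tr$. The function $T$ vanishes on the kernel of $\Tr$, and $T(ay)=t(a)W(y)$ for $a\in F^\times$ and $\Tr y=1$. Hence $\wh T(\chi)=\wh W(\chi)\wh t(\theta)$ for every $\chi$. This is $0$ when $\theta=1$, since $u$ and $v$ have equal sums. Lemma~\ref{lem:GMW} now gives the stated formulas and shows that $U$ and $V$ have sum $-1$.

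If $\theta=1$ and $\chi\neq1$, then equation~(\ref{eqn:PSD}) holds at $\chi$ because $|g(\chi)|^2=q^r$. If $\theta\neq1$, then both multipliers in equation~(\ref{eqn:ST}) have absolute value $q^{(r-1)/2}$. Therefore
\begin{align*}
|\wh U(\chi)|^2+|\wh V(\chi)|^2&=2q^{r-1}\big(|\wh s(\theta)|^2+|\wh t(\theta)|^2\big)\\
&=q^{r-1}\big(|\wh u(\theta)|^2+|\wh v(\theta)|^2\big)=2q^r.\qedhere
\end{align*}
\end{proof}

For example, let $q=4$ and $r=3$, and index $L^\times$ by the exponents of a root of $X^6+X+1$. The elements of trace $0$ form the set $H$ of $i\in\Z_{63}$ congruent to $3,6,7,12$ or $14$ modulo $21$. The function $W$ equals $1$ and $-1$, respectively, on
\[
D_+=\{0,9,13,18,19,26,36,38,41,52\},\qquad D_-=\{1,2,4,8,16,32\}.
\]
In the lift of $\uu=(1,-1,-1)$ and $\vv=(-1,1,-1)$, the entries equal to $1$ occupy the positions $H\cup D_+\cup(D_-+21)$ and $H\cup D_-\cup(D_++21)$.

Lifting and shifting have a simple geometric description. For an LP $(u,v)$ on $F^\times$ and $\theta\neq1$, define $\bb(\theta)=(b_1,b_2,b_3)\in\R^3$ by
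\[
b_1+ib_2=\frac{\overline{\wh u(\theta)}\,\wh v(\theta)}{q},\qquad
b_3=\frac{|\wh u(\theta)|^2-|\wh v(\theta)|^2}{2q}.
\]
By equation~(\ref{eqn:PSD}), $\bb(\theta)$ lies on the unit sphere $\mathbb S^2$, and
\begin{equation}\label{eqn:height}
|\wh u(\theta)|^2=q(1+b_3).
\end{equation}
For $|w|=1$, let $R_3(w)$ be the rotation that fixes $b_3$ and multiplies $b_1+ib_2$ by $w$. Let $R_1(w)$ be the rotation that fixes $b_1$ and multiplies $b_3+ib_2$ by $w$. For $\theta\neq1$, put
\begin{equation}\label{eqn:z}
z(\chi)=q^{-(r+1)/2}g(\theta)g(\bar\chi^e),
\end{equation}
a number of absolute value $1$.

\begin{lemma}\label{lem:rotation}
Let $\theta\neq1$. The vector of $(u,v_\xi)$ at $\theta$ is $R_3(\theta(\xi))\bb(\theta)$. The vector of the lift $(U,V)$ at $\chi$ is $R_1(\overline{z(\chi)})\bb(\theta)$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, note that
\[
qb_1=|\wh s(\theta)|^2-|\wh t(\theta)|^2,\qquad q(b_3+ib_2)=2\,\wh s(\theta)\overline{\wh t(\theta)}.
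\]
By equation~(\ref{eqn:ST}) and Lemma~\ref{lem:W}, the pair $(\wh S(\chi),\wh T(\chi))$ is $(\wh s(\theta),z(\chi)\wh t(\theta))$ times a scalar of absolute value $q^{(r-1)/2}$.
\end{proof}

Thus a shift of $v$, which leaves $\OO(\uu)$ and $\OO(\vv)$ unchanged, can change the orbitopes of the lift.

\begin{corollary}\label{cor:perfect}
Let $u$ and $v$ be perfect. If $\theta\neq1$, then
\[
|\wh U(\chi)|^2=q^r\left(1+\im\frac{\wh v(\theta)}{\wh u(\theta)}\cdot\im z(\chi)\right).
\]
The orbitope of $U$ has dimension $q^r-2$.
\end{corollary}
\begin{proof}
Here $b_3=0$ and $b_1+ib_2=\wh v(\theta)/\wh u(\theta)$. So the formula follows from Lemma~\ref{lem:rotation} and equation~(\ref{eqn:height}). If $\wh U(\chi)=0$, then $\wh v(\theta)/\wh u(\theta)=\pm i$, which is impossible because $i\notin\Q(\zeta_{q-1})$. The Fourier coordinates with $\theta=1$ are non-zero by Theorem~\ref{thm:lift}. Now apply Lemma~\ref{lem:shape}(i).
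\end{proof}

Two more lemmas are needed for Theorem~\ref{thm:count}. Fix a faithful character $\theta$ of $\F_{2^k}^\times$. Let $\mathcal R_k$ be the set of ratios $\wh v(\theta)/\wh u(\theta)$, where $u$ and $v$ are perfect and invariant under $x\mapsto x^2$. These ratios have absolute value $1$ and are fixed by $\sigma_2$. Composing $u$ and $v$ with an automorphism of $\F_{2^k}^\times$ shows that $\mathcal R_k$ does not depend on $\theta$. The functions in the next proof are the cascaded GMW sequences of~\cite{KCG}.

\begin{lemma}\label{lem:ratios}
We have $|\mathcal R_k|\geq2^{2k-o(k)}$. If $k$ runs through powers of $2$, then $|\mathcal R_k|\geq2^{4k-o(k)}$.
\end{lemma}
\begin{proof}
Take $\theta=\omega$. For $a\in A_k$, the function $\psi_F(x^{1/a})$ is perfect and invariant under squaring, and its Fourier coordinate at $\omega$ is $g(\omega^a)$. By Lemma~\ref{lem:independent}, the ratios $g(\omega^b)/g(\omega^a)$ with $a\neq b$ in $A_k$ are distinct. This gives the first bound.

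For the second, take $r=2$ and let $\chi$ be the character $\omega$ of $L^\times$. Let $u,v$ give the ratio $\rho\in\mathcal R_k$ at the restriction $\theta$ of $\chi$, and set $u(0)=v(0)=1$. For $a\in A_{2k}$ put $u_{(a)}(x)=u\big((\Tr x^{1/a})^a\big)$, and define $v_{(a)}$ in the same way. These functions are invariant under squaring. Lemma~\ref{lem:GMW}, applied to $y\mapsto u(y^a)$, shows that $u_{(a)}$ is perfect and that $\wh{u_{(a)}}(\chi)=\wh u(\theta)g(\chi^a)/g(\theta^a)$. The same holds for $v$. Hence $\mathcal R_{2k}$ contains
\[
\rho\cdot\frac{g(\theta^a)}{g(\theta^b)}\cdot\frac{g(\chi^b)}{g(\chi^a)}
\]
for all $a\neq b$ in $A_{2k}$. The first two factors lie in $\Q(\zeta_{q-1})$. So by Lemma~\ref{lem:independent} the product determines $(a,b)$, and then it determines $\rho$. Thus $|\mathcal R_{2k}|\geq2^{4k-o(k)}|\mathcal R_k|$. Iterating along the powers of $2$ gives the second bound.
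\end{proof}

\begin{lemma}\label{lem:24}
Let $\ell$ be odd and $w\in\Q(\zeta_\ell)$. Consider triples $(\zeta,\rho,z)$, where $\zeta\neq1$ is an $\ell$th root of unity, $\rho,z\in\Q(\zeta_\ell)$ have absolute value $1$ and are fixed by $\sigma_2$, and $z\neq\pm1$. At most $24$ such triples satisfy $w=\im(\zeta\rho)\im z$.
\end{lemma}
\begin{proof}
Put $w_i=\sigma_2^i(w)$. For a solution, let $\alpha=-\rho(z-z^{-1})/4$ and $\beta=-\rho^{-1}(z-z^{-1})/4$. These numbers are non-zero and fixed by $\sigma_2$, so
\[
w_i=\alpha\zeta^{2^i}-\beta\zeta^{-2^i}\qquad(i=0,1,2).
\]
As a linear system in $\alpha,\beta$, the first two equations have determinant $\zeta-\zeta^{-1}\neq0$. It follows that $w\neq0$, and so $w_1\neq0$. Eliminating $\alpha$ and $\beta$ gives
\[
w_0(\zeta^2-\zeta^{-2})-w_1(\zeta^3-\zeta^{-3})+w_2(\zeta-\zeta^{-1})=0.
\]
This leaves at most $6$ values of $\zeta$. Each of them determines $\alpha$ and $\beta$. Then $\rho^2=\alpha/\beta$ leaves at most $2$ values of $\rho$, and $z-z^{-1}=-4\alpha/\rho$ leaves at most $2$ values of $z$.
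\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:count}]
Let $r=3$, so that $\ell=q^3-1$. Let $\mathcal Z$ be the set of numbers $z(\chi)$, where $\bar\chi^e=\omega^a$ and $a\in A_{3k}$. These characters $\chi$ are faithful. By equation~(\ref{eqn:z}), $z(\chi)$ equals $g(\omega^a)$ modulo $\Q(\zeta_{q-1})^\times$. So Lemma~\ref{lem:independent} shows that $|\mathcal Z|=\ell^{1-o(1)}$ and that $\pm1\notin\mathcal Z$.

Take $z=z(\chi)\in\mathcal Z$, $\rho\in\mathcal R_k$, and a $(q-1)$th root of unity $\zeta\neq1$. The restriction $\theta$ of $\chi$ is faithful. So there are perfect $u,v$ with $\wh v(\theta)/\wh u(\theta)=\rho$, and there is $\xi\in F^\times$ with $\theta(\xi)=\zeta$. By Corollary~\ref{cor:perfect}, the first vector of the lift of $(u,v_\xi)$ has an orbitope of dimension $\ell-1$, and
\[
q^3\big(1+\im(\zeta\rho)\im z\big)
\]
is one of its PSD values. By Lemma~\ref{lem:24}, at least $(q-2)|\mathcal R_k||\mathcal Z|/24$ distinct values arise in this way. By Lemma~\ref{lem:shape}(iii), one congruence class accounts for fewer than $\ell$ of them. Hence
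\[
N(\ell)\geq\frac{(q-2)|\mathcal R_k||\mathcal Z|}{24\ell}=q^{1-o(1)}|\mathcal R_k|.
\]
By Lemma~\ref{lem:ratios} this is at least $q^{3-o(1)}$, and at least $q^{5-o(1)}$ when $k$ is a power of $2$.
\end{proof}

For Theorem~\ref{thm:uniform} we need the two rotation angles in Lemma~\ref{lem:rotation} to be jointly equidistributed. We adapt the usual proof of the equidistribution of Gauss sums~\cite{Ka}.

\begin{lemma}\label{lem:Weyl}
Let $r=3$, let $\xi$ generate $L^\times$, and let $\theta\neq1$ be a character of $F^\times$. Let $(a,b)\neq(0,0)$ be a pair of integers with $|a|\leq q^2$. Then the average of $\chi(\xi)^az(\chi)^{-b}$ over the extensions $\chi$ of $\theta$ to $L^\times$ has absolute value at most $|b|q^{-1/2}$.
\end{lemma}
\begin{proof}
The average of $\chi(x)$ is $\theta(x)$ if $x\in F^\times$, and $0$ otherwise. This settles the case $b=0$, since then $\xi^a\notin F^\times$. By conjugation we may assume $b\geq1$. We have
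\[
\chi(\xi)^az(\chi)^{-b}=\frac{\chi(\xi^a)g(\chi^e)^b}{(q\,g(\theta))^b}
=\frac1{(q\,g(\theta))^b}\sum_{y\in L^\times}\chi(\xi^ay^e)\Kl_b(y).
\]
Exactly $q-1$ values of $y$ satisfy $\xi^ay^e\in F^\times$. By Theorem~\ref{thm:classical}(iv), the absolute value of the average is at most $q^{-3b/2}(q-1)\,b\,q^{3(b-1)/2}\leq bq^{-1/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:uniform}]
Let $q_n=2^{3^n}$, and start with $u_1=v_1=\psi_{\F_8}$. Given $(u_n,v_n)$ on $\F_{q_n}^\times$, let $(U,V)$ be its lift with $r=3$. Put $(u_{n+1},v_{n+1})=(U,V_\xi)$, where $\xi$ generates $\F_{q_{n+1}}^\times$. By Lemma~\ref{lem:rotation}, the associated unit vectors satisfy
\begin{equation}\label{eqn:walk}
\bb_{n+1}(\chi)=R_3(\chi(\xi))\,R_1(\overline{z(\chi)})\,\bb_n(\theta)\qquad(\theta\neq1).
\end{equation}

Fix $D$. Let $\mathcal H$ be the space of polynomial functions on $\mathbb S^2$ of degree at most $D$ and mean $0$, with the $L^2$ norm. For $f\in\mathcal H$, let $\Lambda_n(f)$ be the average of $f(\bb_n(\theta))$ over all $\theta\neq1$. For $i=1,3$, let $\Pi_i$ average a function over the rotations $R_i(w)$. Then $\Pi_1$ and $\Pi_3$ are orthogonal projections of $\mathcal H$. A function fixed by both is invariant under all rotations, so it is $0$. Since $\mathcal H$ is finite-dimensional, $c=\|\Pi_1\Pi_3\|<1$.

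For $\bb\in\mathbb S^2$ and $\|f\|\leq1$, the function $f(R_3(w)R_1(w')\bb)$ is a Laurent polynomial in $w,w'$. Its degrees and coefficients are bounded in terms of $D$, and its constant term is $(\Pi_1\Pi_3f)(\bb)$. The characters $\chi$ with $\theta=1$ make up a proportion $O(1/q_n)$ of all characters. Hence equation~(\ref{eqn:walk}) and Lemma~\ref{lem:Weyl} give
\[
\Lambda_{n+1}(f)=\Lambda_n(\Pi_1\Pi_3f)+O_D(q_n^{-1/2}).
\]
So $\|\Lambda_{n+1}\|\leq c\|\Lambda_n\|+o(1)$, and therefore $\|\Lambda_n\|\to0$. As $D$ is arbitrary, the vectors $\bb_n(\theta)$ become uniformly distributed on $\mathbb S^2$. The third coordinate of a uniform point of $\mathbb S^2$ is uniform on $[-1,1]$. The result now follows from equation~(\ref{eqn:height}).
\end{proof}

In the next proof we follow a fixed number of characters up a tower of fields, and we choose the degrees $r$ so as to steer their Fourier coordinates.

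\begin{proof}[\bf Proof of Theorem~\ref{thm:dense}]
Let $m$ be the order of $2$ modulo $d$, and let $h=(d-1)/2$. For odd $n$, let $F_n=\F_{2^{mn}}$. Fix a character $\theta_1$ of $F_1^\times$ of order $d$, and let $\theta_n$ be its composition with the norm from $F_n$. The \emph{state} of an LP $(u,v)$ on $F_n^\times$ is
\[
2^{-(mn+1)/2}\Big(\big(\wh u(\theta_n^j),\wh v(\theta_n^j)\big)\Big)_{j=1}^h\in(\mathbb S^3)^h,
\]
where $\mathbb S^3$ is the unit sphere of $\C^2$. Let $\Omega$ be the set of limits of sequences of states with $n\to\infty$. It is closed, and it is non-empty by compactness. Index $F_n^\times$ by the exponents of a generator on which $\theta_n$ takes the value $\zeta_d$. Then $\wh u(\theta_n^j)=\mu_j(\uu^d)$. So it suffices to prove that $\Omega=(\mathbb S^3)^h$.

Let $\Gamma$ be the closed subgroup of $\mathrm U(2)^h$ consisting of the elements that map $\Omega$ onto itself. Shifting $v$ shows that $\Gamma$ contains the element
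\[
Z=\big(\operatorname{diag}(1,\zeta_d^{j})\big)_{j=1}^h.
\]

Next we determine the effect of a lift. Let $\gamma_j=2^{-m/2}g(\theta_1^j)$, which has absolute value $1$. The prime $2$ is unramified in $\Q(\zeta_d)$, so the $2$-adic valuations of $g(\theta_1^j)$ are integers. As $m$ is odd, $\gamma_j$ is not a root of unity. Let $\mathcal T$ be the identity component of the closed subgroup of $\mathrm U(1)^h$ generated by $\gamma=(\gamma_1,\ldots,\gamma_h)$. Then $\mathcal T$ projects onto every factor. Hence its Lie algebra contains a vector $(i\tau_1,\ldots,i\tau_h)$ with all $\tau_j\neq0$. For $w\in\mathrm U(1)^h$, put
\[
X(w)=\big(\mathbf I+(w_j-1)\mathbf P\big)_{j=1}^h,\qquad \mathbf P=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
The map $X$ is a homomorphism into $\mathrm U(2)^h$.

Lift from $F=F_n$ to $L=F_{nr}$, where $r>1$ and $r\equiv1\pmod{2d}$. The character $\chi=\theta_{nr}^j$ restricts to $\theta_n^{jr}=\theta_n^j$. By Theorem~\ref{thm:classical}(i),
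\[
g(\chi)/g(\theta_n^j)=q^{(r-1)/2}\gamma_j^{n(r-1)}.
\]
Since $q\equiv1\pmod d$, we have $(\chi^e)^2=\chi^{e(q+1)}=\chi$. Thus $g(\bar\chi^e)=\overline{g(\chi)}$, and Lemma~\ref{lem:W} gives $\wh W(\chi)=q^{(r-1)/2}$. By equation~(\ref{eqn:ST}), the lift multiplies the state by $X(\gamma^{n(r-1)})$.

For every $n$, the closure of the set of positive powers of $\gamma^{2dn}$ is a subgroup of finite index in the closed group generated by $\gamma$, so it contains $\mathcal T$. Therefore, at every level $n$, we can choose $r$ so that $\gamma^{n(r-1)}$ is as close as we wish to a given $w\in\mathcal T$. It follows that $X(w)\Omega\subseteq\Omega$ for all $w\in\mathcal T$. As $\mathcal T$ is a group, $X(\mathcal T)\subseteq\Gamma$.

Let $\mathfrak g$ be the Lie algebra of $\Gamma$. Its complexification $\mathfrak g_\C\subseteq\mathfrak{gl}_2(\C)^h$ contains $(\tau_j\mathbf P)_{j=1}^h$ and is invariant under conjugation by $Z$. This conjugation fixes diagonal matrices. It multiplies the matrix units $\mathbf E_{21}$ and $\mathbf E_{12}$ of the $j$th factor by $\zeta_d^j$ and $\zeta_d^{-j}$, respectively. These $d-1$ eigenvalues are distinct and different from $1$. Decomposing $(\tau_j\mathbf P)_j$ into eigenvectors shows that $\mathfrak g_\C$ contains each of these matrix units. They generate $\mathfrak{sl}_2(\C)^h$. Hence $\mathfrak g=\mathfrak g_\C\cap\mathfrak u(2)^h$ contains $\mathfrak{su}(2)^h$, and $\Gamma$ contains $\mathrm{SU}(2)^h$. This group is transitive on $(\mathbb S^3)^h$, so $\Omega=(\mathbb S^3)^h$.
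\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:shadow}]
The condition $|\mu_j(\xx)|^2\leq2$ is necessary because $\mathcal L_d\subseteq\mathcal S_d$. Let $h=(d-1)/2$. By Lemma~\ref{lem:shape}(ii), it remains to show that $(|\mu_j(\xx)|^2)_{j=1}^h$ takes every value in $[0,2]^h$ on $\mathcal L_d$. This is clear if Theorem~\ref{thm:dense} applies. So let $d$ be an odd prime.

Choose a prime $p$ with $p\equiv1\pmod d$ and $p\equiv3\pmod4$. For odd $n$, let $\eta$ be the quadratic character of $\F_{p^n}$, with $\eta(0)=0$, and let $G$ be the group of non-zero squares. Its order $\ell=(p^n-1)/2$ is odd and divisible by $d$. The Szekeres pair~\cite{Sz} on $G$ is given by $u(1)=-1$, $u(x)=\eta(1-x)$ for $x\neq1$, and $v(x)=\eta(1+x)$. Extend a character $\chi$ of $G$ by $\chi(-1)=1$, and put $J(\chi)=\sum_{x\neq0}\chi(x)\eta(1-x)$. On $G$, the map $x\mapsto1/x$ negates $\eta(1-x)$ and fixes $\eta(1+x)$. Hence
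\[
\wh u(\chi)=-1+i\im J(\chi),\qquad \wh v(\chi)=\re J(\chi).
\]
We have $J(1)=-1$, and $J(\chi)=g(\chi)g(\eta)/g(\chi\eta)$ for $\chi\neq1$. In particular, $(u,v)$ is an LP.

Over $\F_p$, put $J_a=J(\omega^{a(p-1)/d})\in\Q(\zeta_d)$ for $a\in\Z_d^\times$. By Theorem~\ref{thm:classical}(ii),
\[
\nu(J_a)=\{a/d\}+\tfrac12-\{a/d+\tfrac12\}=2\{a/d\}-\{2a/d\}.
\]
Suppose that $\prod_{a=1}^h(J_a/J_{-a})^{c_a}=1$ with $c_a\in\Z$. Apply $\sigma_t$, take valuations, and sum over $t$ against an odd character $\kappa$ modulo $d$. This gives
\[
(2-\bar\kappa(2))B_\kappa\sum_{a=1}^hc_a\bar\kappa(a)=0.
\]
As $d$ is prime, every such $\kappa$ is primitive, so the last sum vanishes by Theorem~\ref{thm:classical}(iii). The odd characters span the odd functions on $\Z_d^\times$, so all $c_a$ are $0$.

Thus the numbers $J_a/J_{-a}=J_a^2/p$ with $1\leq a\leq h$ are multiplicatively independent. By Kronecker's theorem, every point of $\mathrm U(1)^h$ is a limit point of the odd powers of $(J_a/\sqrt p)_{a=1}^h$. By Theorem~\ref{thm:classical}(i), a suitable indexing of $G$ gives $\mu_a(\uu^d)=-1+i\im J_a^n$. Since $\ell+1=(p^n+1)/2$, the claim follows.
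\end{proof}

\section{Discussion}\label{sec:discussion}

The results of~\cite{KB} concern linear equations that might be added to the LP problem. Theorem~\ref{thm:dense} is an asymptotic counterpart for inequalities and non-linear conditions. If $2$ has odd order modulo $d$, then a fixed closed condition that holds for the normalized compressions to length $d$ of all sufficiently long LPs holds on all of $\mathcal S_d$. This does not restrict conditions that depend on the arithmetic of $\ell$. Nor does it decide whether a Fourier coordinate can be exactly $0$.

Our method does not remove the hypothesis on $d$. If $2$ has even order modulo a prime divisor $p$ of $d$, then the normalized Gauss sums of order $p$ in characteristic $2$ are $\pm1$, and lifting cannot steer the corresponding coordinates. We do not know whether $\mathcal L_d=\mathcal S_d$ for $d=3$ or $d=5$, or whether Corollary~\ref{cor:shadow} holds for $d=9$ or $d=15$. We also do not know whether $N(\ell)$ is bounded by a power of $\ell$.

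\end{document}
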